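# A Learned-Slack Method for Online Stochastic Optimization without Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online stochastic optimization in which the distributions change arbitrarily and only the drift $\bar\Delta$ of the optimal decisions is bounded. Existing guarantees for this model let slack in one round cancel violation in another. We ask whether cancellation can be removed when the constraint is binding, with Lagrange multipliers between two positive constants. With one constraint sample per round it cannot. With two samples, a method that learns a slack variable makes the total absolute error in the objective and the constraint $O(T^{4/5}(1+\bar\Delta)^{1/5})$, in every dimension. We prove a matching lower bound for every fixed number of constraint samples. For affine constraints, including equalities, the optimal order is $T^{3/4}(1+\bar\Delta)^{1/4}$. A restarted method also keeps the dynamic regret $O(\sqrt{T(1+\bar\Delta)})$.

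**Keywords:** online stochastic optimization; time-varying distribution; hard constraint violation; strict complementarity; minimax rate

## 1. Introduction

In online optimization, each decision is made before the problem of its round is revealed [1]. Cao, Zhang and Poor [2] consider the stochastic problems

$$\min_{x\in X}\ F_t(x):=E_{\theta\sim P_t}[f(x,\theta)]\quad\text{s.t.}\quad G_t(x):=E_{\xi\sim Q_t}[g(x,\xi)]\le0,\qquad t=1,\dots,T.\tag{1}$$

Their optimal solutions $x_t^*$ have drift $\Delta(T):=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$. Wang, Xue, Zhai and Li [3] propose a model-based stochastic augmented Lagrangian method for (1), and state sublinear bounds on

$$\mathrm{Regret}(T):=E\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^*)\big),\qquad \mathrm{Violation}(T):=E\sum_{t=1}^TG_t(x_t).$$

The introduction of [3] defines violation through positive parts, but its analysis uses this signed sum. The difference matters in its energy dispatch example, where a surplus in one round does not repair a shortage in another. We therefore consider

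$$\mathrm{Violation}^+(T):=E\sum_{t=1}^T[G_t(x_t)]_+,\qquad \mathrm{Error}(T):=E\sum_{t=1}^T\big(|F_t(x_t)-F_t(x_t^*)|+|G_t(x_t)|\big).$$

For exactly observed constraints, Sinha and Vaze [4] obtain $O(\sqrt T)$ static regret and $O(\sqrt T\log T)$ positive-part violation. For identically distributed constraints, Yu, Lee and Lee [5] obtain these rates for signed violation, without Slater's condition. Stradi et al. [6] allow changing distributions in bandit problems, with bounds that depend on the total deviation of the constraints from a fixed one. In (1) that deviation can be linear in $T$ even when the drift is zero.

The closest work is by Aggarwal [7], on noisy adversarial constraints. It proves that regret and positive-part violation cannot both be sublinear when the noise law is not fixed. Even for known Gaussian noise, one of them is $\Omega(T(\log\log T/\log T)^2)$.

The dispatch example has a feature that these results do not use: its constraint is tight at the optimum of every round. We ask whether this feature, together with the drift bound, removes cancellation, and at what rate.

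Our contributions are as follows.

1. We propose a learned-slack method that uses one more constraint sample per round than [3]. If the multipliers lie in a fixed interval $[\kappa,\Lambda]\subset(0,\infty)$, its error is polynomially sublinear and independent of the dimension. The multipliers may jump arbitrarily within the interval.

2. We determine the optimal order of the error, with no logarithmic gap. The table gives the worst case over dimensions, for a fixed number $k$ of constraint samples and a sufficiently wide fixed multiplier interval. The lower bounds hold even for the smaller quantity $\mathrm{Regret}+\mathrm{Violation}^+$.

| | $k=1$ | $k\ge2$ |
|---|---|---|
| Affine constraint | $\Theta(T)$ | $\Theta(T^{3/4}(1+\bar\Delta)^{1/4})$ |
| Convex constraint | $\Theta(T)$ | $\Theta(T^{4/5}(1+\bar\Delta)^{1/5})$ |

3. We show that Slater's condition cannot replace the multiplier condition: the lower bound is then linear for every fixed $k$.

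Several ingredients are borrowed. Double sampling appears in Baird [8]. Exponential weights [9] over copies of a learner that guess their missing feedback appear in Ben-David, Pál and Shalev-Shwartz [10]. The main lower bound uses convex bumps indexed by a code, as in Feldman [11], and the linear algebra behind signed finite de Finetti theorems [12]. The planar lower bounds use moment matching, as in [7]. No result of [3] is needed.

## 2. The Learned-Slack Method for Online Stochastic Optimization

### 2.1. The Online Stochastic Optimization Problem

We treat one stochastic constraint. Known constraints are included in $X$. The distributions are arbitrary and fixed in advance. After submitting $x_t$, the learner receives one objective function sampled from $P_t$ and $k$ constraint functions sampled from $Q_t$. All samples are independent.

**Assumption 1.** The set $X\subset\mathbb R^n$ is compact and convex, with diameter at most 1. The functions $f(\cdot,\theta)$ and $g(\cdot,\xi)$ are convex and differentiable, and $\|\nabla f\|,\|\nabla g\|,|g|\le1$ on $X$.

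Other finite bounds reduce to these by rescaling $x$, $f$ and $g$.

**Assumption 2.** There are optimal solutions $x_t^*$ with $\Delta(T)\le\bar\Delta$, for a known $\bar\Delta\in[0,T-1]$.

**Assumption 3.** There are known constants $0<\kappa\le1\le\Lambda$ such that, for every $t$, $G_t(x_t^*)=0$ and some $\lambda_t^*\in[\kappa,\Lambda]$ satisfies

$$F_t(x)+\lambda_t^*G_t(x)\ge F_t(x_t^*)\qquad\text{for all }x\in X.\tag{2}$$

A uniform Slater margin gives the upper bound on the multipliers. The lower bound is a uniform form of strict complementarity.

The *affine case* is the case in which every $g(\cdot,\xi)$ is affine. There our upper bounds need only $G_t(x_t^*)=0$ and (2) with $|\lambda_t^*|\le\Lambda$, and one may take $\kappa=1$ in the algorithm. They therefore cover equality constraints.

### 2.2. The Algorithm

For an affine constraint, two samples give an unbiased gradient of the convex penalty $G_t^2/2$. For a convex constraint this penalty need not be convex. Define the linearization error

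$$b_t(y,\xi):=g(y,\xi)-g(x_t,\xi)-\langle\nabla g(x_t,\xi),y-x_t\rangle\in[0,2],$$

and let $B_t(y):=E_{\xi\sim Q_t}[b_t(y,\xi)]$. Since $G_t(x_t^*)=0$,

$$\langle\nabla G_t(x_t),x_t-x_t^*\rangle=G_t(x_t)+B_t(x_t^*).\tag{3}$$

The useful residual is thus the constraint value plus the unknown nonnegative slack $B_t(x_t^*)$. We predict this slack from a distribution $\pi_t$ of guesses for $x_t^*$. We also add the predicted slack to the weight of the objective, since (2) makes unused slack costly.

Set

$$N:=\frac T{1+\bar\Delta},\qquad \varepsilon:=\begin{cases}N^{-1/4}&\text{in the affine case},\\ N^{-1/5}&\text{otherwise},\end{cases}$$

$$\alpha:=N\varepsilon^2,\qquad \sigma:=\Lambda^2/\kappa,\qquad \eta:=N^{-1/2},\qquad \bar w:=\varepsilon^2\sqrt N\ge1.$$

Let $\Pi_X$ denote projection onto $X$.

**Algorithm 1 (learned-slack method).** Choose a weight $w\in(0,\bar w]$ and a point $x_1\in X$. Let $\pi_1$ be the point mass at $x_1$. For $t=1,\dots,T$:

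1. Submit $x_t$. Receive $\theta_t\sim P_t$ and $\xi_t,\xi_t'\sim Q_t$.
2. Compute $\hat s_t=\int b_t(y,\xi_t')\,\pi_t(dy)$ and $\hat v_t=g(x_t,\xi_t')+\hat s_t$.
3. Set $x_{t+1}=\Pi_X(x_t-d_t/\alpha)$, where
$$d_t=(w+\hat s_t)\nabla f(x_t,\theta_t)+\sigma\hat v_t\nabla g(x_t,\xi_t).$$
4. Put $\ell_t(y)=\hat v_t\,b_t(y,\xi_t)$. Reweight $\pi_t$ by $e^{-\varepsilon\ell_t/6}$ and normalize. Let $\pi_{t+1}$ be the law of
$$\Pi_X\Big(y-\eta\big[\zeta^1\nabla f(y,\theta_t)+\zeta^2\nabla g(y,\xi_t)+\zeta^3\nabla g(x_t,\xi_t)\big]\Big),\tag{4}$$
where $y$ has the reweighted law and $\zeta\in\{\pm1\}^3$ is independent and uniform.

In the affine case $b_t=0$, so step 4 can be omitted and each round costs one projection. In general $\pi_t$ has up to $8^{t-1}$ atoms, and we make no claim of computational efficiency.

## 3. Convergence Analysis

Assumptions 1–3 hold throughout this section. The letter $C$ denotes constants that depend only on $\kappa$ and $\Lambda$. Define

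$$r_t:=F_t(x_t)-F_t(x_t^*),\qquad s_t:=\int B_t\,d\pi_t\ge0,\qquad v_t:=G_t(x_t)+s_t.$$

Given the earlier samples, $\hat s_t$ and $\hat v_t$ have means $s_t$ and $v_t$. By (2),

$$r_t\ge\lambda_t^*(s_t-v_t)\ge\kappa s_t-\Lambda|v_t|.\tag{5}$$

In the affine case $s_t=0$, so (5) needs only $|\lambda_t^*|\le\Lambda$.

For a stopping time $\tau\le T$ of the samples, put $V_\tau:=E\sum_{t\le\tau}(s_t^2+v_t^2)$. We have $|r_t|\le r_t+2\Lambda|v_t|$ and $|G_t(x_t)|\le s_t+|v_t|$. Hence

$$\mathrm{Error}(T)\le\mathrm{Regret}(T)+C\sqrt{TV_T}.\tag{6}$$

We first recall the tracking inequality of [1].

**Lemma 1.** *Let $y_1\in X$ and $y_{t+1}=\Pi_X(y_t-\gamma h_t)$, with $\gamma>0$. For every $\tau\le T$,*

$$\sum_{t\le\tau}\langle h_t,y_t-x_t^*\rangle\le\frac{1+\bar\Delta}\gamma+\frac\gamma2\sum_{t\le\tau}\|h_t\|^2.$$

**Proof.** Nonexpansiveness of the projection gives

$$2\gamma\langle h_t,y_t-x_t^*\rangle\le\|y_t-x_t^*\|^2-\|y_{t+1}-x_t^*\|^2+\gamma^2\|h_t\|^2.$$

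Sum over $t$, using $\|y_{t+1}-x_{t+1}^*\|^2-\|y_{t+1}-x_t^*\|^2\le2\|x_{t+1}^*-x_t^*\|$. ∎

The next lemma bounds the cost of predicting the slack.

**Lemma 2.** *For every stopping time $\tau\le T$,*

$$E\sum_{t\le\tau}v_t\big(s_t-B_t(x_t^*)\big)\le C\big(T\varepsilon^2+\varepsilon\sqrt{TV_\tau}\big).$$

**Proof.** In the affine case the left side is zero. So let $\varepsilon=N^{-1/5}$, which gives $\eta=\varepsilon^{5/2}$.

*Step 1: a guided walk.* For the analysis, define a walk with $y_1=x_1$ that follows (4) with biased signs. Put

$$p_t:=G_t(y_t),\qquad q_t:=\langle\nabla G_t(x_t),y_t-x_t^*\rangle.$$

Both lie in $[-1,1]$, and

$$B_t(y_t)-B_t(x_t^*)=p_t-q_t.\tag{7}$$

Using fresh randomness independent of all samples, draw $\zeta_t^1,\zeta_t^2,\zeta_t^3$ independently with means

$$\sqrt\varepsilon\,[-p_t]_+,\qquad \sqrt\varepsilon\,[p_t]_+,\qquad \sqrt\varepsilon\,q_t.$$

Let $h_t$ be the resulting bracket in (4), so that $\|h_t\|\le3$.

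Convexity gives $\langle\nabla G_t(y_t),y_t-x_t^*\rangle\ge p_t$. If $p_t<0$, convexity and (2) give $\langle\nabla F_t(y_t),y_t-x_t^*\rangle\ge\kappa|p_t|$. The conditional mean of $\langle h_t,y_t-x_t^*\rangle$ is therefore at least $\kappa\sqrt\varepsilon\,(p_t^2+q_t^2)$. Lemma 1 yields

$$A:=E\sum_{t\le T}(p_t^2+q_t^2)\le\frac{T\eta+\frac92T\eta}{\kappa\sqrt\varepsilon}\le\frac{6T\varepsilon^2}\kappa.\tag{8}$$

*Step 2: comparison with the guided walk.* Fix all samples. Each sign sequence then determines a walk. Let $\mu$ be the uniform law on sign sequences and $\mu'$ the guided law. A sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign. By the chain rule,

$$E\,\mathrm{KL}(\mu'\|\mu)\le\varepsilon A.$$

Put $\beta=\varepsilon/6$. By induction, $\pi_t$ is the law of $y_t$ after $\mu$ is reweighted by $\exp(-\beta\sum_{j<t}\ell_j(y_j))$. Since $|\ell_t|\le6$ and $e^{-a}\le1-a+a^2$ for $|a|\le1$,

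$$\log E_\mu e^{-\beta\sum_{t\le\tau}\ell_t(y_t)}=\sum_{t\le\tau}\log\int e^{-\beta\ell_t}d\pi_t\le\sum_{t\le\tau}\int(-\beta\ell_t+\beta^2\ell_t^2)\,d\pi_t.$$

By Jensen's inequality, the left side is at least $-\beta E_{\mu'}\sum_{t\le\tau}\ell_t(y_t)-\mathrm{KL}(\mu'\|\mu)$.

Now average over the samples. The event $\{t\le\tau\}$ and the objects $x_t,\pi_t,y_t$ are determined before round $t$. Since $\xi_t$ and $\xi_t'$ are independent, $\int\ell_t\,d\pi_t$ and $\ell_t(y_t)$ have conditional means $v_ts_t$ and $v_tB_t(y_t)$.

Because $0\le b_t\le2$, we also have $\ell_t(y)^2\le18\,b_t(y,\xi_t)$. Thus $\int\ell_t^2\,d\pi_t$ has conditional mean at most $18s_t$. We obtain

$$E\sum_{t\le\tau}v_t\big(s_t-B_t(y_t)\big)\le6A+3\varepsilon\,E\sum_{t\le\tau}s_t\le6A+3\varepsilon\sqrt{TV_\tau}.$$

By (7) and the Cauchy–Schwarz inequality, replacing $B_t(y_t)$ with $B_t(x_t^*)$ adds at most $\sqrt{2AV_\tau}$. Applying (8) finishes the proof. ∎

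**Lemma 3.** *There is $C_0=C_0(\kappa,\Lambda)$ such that, for every $w\in(0,\bar w]$ and every stopping time $\tau\le T$,*

$$w\,E\sum_{t\le\tau}r_t+\frac\kappa4V_\tau\le C_0T\varepsilon^2.$$

**Proof.** We have $\|d_t\|\le3(1+\sigma)\bar w$, together with $(1+\bar\Delta)\alpha=T\varepsilon^2$ and $\bar w^2/\alpha=\varepsilon^2$. Lemma 1 therefore gives

$$\sum_{t\le\tau}\langle d_t,x_t-x_t^*\rangle\le CT\varepsilon^2.$$

The conditional mean of $d_t$ is $(w+s_t)\nabla F_t(x_t)+\sigma v_t\nabla G_t(x_t)$. Convexity and (3) imply

$$E\sum_{t\le\tau}\big(wr_t+s_tr_t+\sigma v_t^2\big)\le CT\varepsilon^2+\sigma E\sum_{t\le\tau}v_t\big(s_t-B_t(x_t^*)\big).\tag{9}$$

By (5) and the choice of $\sigma$,

$$s_tr_t+\sigma v_t^2\ge\kappa s_t^2-\Lambda s_t|v_t|+\frac{\Lambda^2}\kappa v_t^2\ge\frac\kappa2(s_t^2+v_t^2).$$

By Lemma 2 and Young's inequality, the right side of (9) is at most $C_0T\varepsilon^2+\kappa V_\tau/4$. ∎

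**Theorem 1.** *Algorithm 1 with $w=\varepsilon$ satisfies*

$$\mathrm{Error}(T)\le C\,T^{4/5}(1+\bar\Delta)^{1/5}.$$

*In the affine case it satisfies $\mathrm{Error}(T)\le C\,T^{3/4}(1+\bar\Delta)^{1/4}$.*

**Proof.** Lemma 3 gives $\mathrm{Regret}(T)\le C_0T\varepsilon$. For any $w\le\varepsilon$, Lemma 3 and (5) also give

$$\frac\kappa4V_T\le C_0T\varepsilon^2+\varepsilon\Lambda\sqrt{TV_T}.\tag{10}$$

Hence $V_T\le CT\varepsilon^2$, and (6) gives $\mathrm{Error}(T)\le CT\varepsilon$. ∎

Restarts recover the square-root regret. They play a role similar to the exponential penalties of [4,5,7].

**Theorem 2.** *There is a restarted version of Algorithm 1 with*

$$\mathrm{Regret}(T)\le C\sqrt{T(1+\bar\Delta)},\qquad \mathrm{Error}(T)\le CT\varepsilon\sqrt{\log(2N)}.$$

**Proof.** Define $\tilde s_t,\tilde v_t$ as in step 2, with $\xi_t$ in place of $\xi_t'$. The observable quantity $Y_t:=\hat s_t\tilde s_t+\hat v_t\tilde v_t$ has conditional mean $s_t^2+v_t^2$, and $|Y_t|\le13$.

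Put $U=T\varepsilon^2\ge\sqrt T$, $C_1=C_0+4$ and $w_j=2^{-j}\bar w$. Let $J$ be the first index with $w_J\le\varepsilon$. Epoch $j=0,\dots,J$ runs a fresh copy of Algorithm 1 with weight $w_j$ and the other parameters unchanged. An epoch $j<J$ ends when its sum of $Y_t$ reaches $8C_1U/\kappa$. Epoch $J$ continues to the horizon.

Let $\rho_j$ be the probability that epoch $j$ begins, with $\rho_{J+1}=0$. Let $R_j$ and $W_j$ be the expected sums of $r_t$ and of $s_t^2+v_t^2$ over that epoch. Apply Lemma 3 conditionally at the start of the epoch, padding the remaining problem with copies of round $T$. This gives

$$w_jR_j+\frac\kappa4W_j\le C_0U\rho_j.$$

Given that the epoch begins, its sum of the martingale differences $Y_t-s_t^2-v_t^2$ has expected absolute value at most $13\sqrt T$. Therefore

$$\frac{8C_1U}\kappa\rho_{j+1}\le W_j+13U\rho_j.$$

Combining the two inequalities,

$$R_j\le C_1U\Big(\frac{\rho_j}{w_j}-\frac{\rho_{j+1}}{w_{j+1}}\Big).$$

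The sum telescopes, so $\mathrm{Regret}(T)\le C_1U/\bar w=C_1\sqrt{T(1+\bar\Delta)}$.

For $j<J$, the stopping rule gives $W_j\le8C_1U/\kappa+13$. The argument for (10) gives $W_J\le CU$. Since $J+1=O(\log(2N))$, inequality (6) yields the error bound. ∎

## 4. Lower Bounds

Write $\mathcal L(T):=\mathrm{Regret}(T)+\mathrm{Violation}^+(T)\le\mathrm{Error}(T)$. Algorithms may be randomized and may inspect each sampled function everywhere. Notation in this section is independent of Section 3.

We describe instances whose diameter, constraint values and gradients are bounded in terms of $k$ alone. Rescaling enforces Assumption 1 and changes only the constants.

Each construction divides the horizon into $1+\lfloor\bar\Delta\rfloor$ phases of length at most $3N$. Every phase has an independent hidden optimum, which stays fixed during the phase. Assumption 2 therefore holds after rescaling. The instances are drawn before play, so a lower bound on the average of $\mathcal L(T)$ holds for some fixed instance. All of them have a known common Slater point with constant margin.

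### 4.1. Affine Constraints

**Theorem 3.** *Fix $k\ge1$. There is $c_k>0$ such that, for all $T$ and $\bar\Delta$, every algorithm has instances of the following kinds. Each has $n=2$ and affine sampled functions, and satisfies Assumptions 1 and 2.*

1. *If $k=1$: Assumption 3 holds and $\mathcal L(T)\ge c_kT$.*
2. *Assumption 3 holds and $\mathcal L(T)\ge c_kT^{3/4}(1+\bar\Delta)^{1/4}$.*
3. *Slater's condition holds, Assumption 3 is not required, and $\mathcal L(T)\ge c_kT$.*

*In parts 1 and 2, $\kappa$ and $\Lambda$ are absolute constants.*

**Proof.** For $(x,z)\in[0,1]^2$, let

$$f=\theta x+5z,\qquad g=\xi_1x+\xi_2(1-x)-z.$$

Each phase has a hidden fair bit $J$. Each round draws an independent triple $(a,u,u')$ with $Ea=0$. Given the triple, $\theta,\xi_1,\xi_2$ are independent signs. Their means are $(a,u,u')$ if $J=0$, and $(-a,u',u)$ if $J=1$.

The two cases are mirror images under $x\mapsto1-x$, up to a constant in the objective. In each construction below $(J,0)$ is optimal, so the expected regret of round $t$ is $5Ez_t$.

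*Parts 1 and 2.* Let $u'=0$. For $\delta\in(0,1]$, choose $(a,u)$ uniformly from

$$\delta\big(\tfrac15,-\tfrac34\big),\qquad \delta\big(-1,\tfrac14\big),\qquad \delta\big(\tfrac45,\tfrac12\big).$$

The respective multipliers $\frac14,4,1$ satisfy $a+\lambda u\ge0$ and $\lambda\le5$. This proves Assumption 3. Moreover $Ea=Eu=E[au]=0$.

For $J=0$, the signs observed in one round have density

$$E\Big[(1+a\theta)\prod_{h=1}^k(1+u\xi_{1,h})\Big]$$

with respect to the uniform law. This density equals 1 if $k=1$, and is $1+O_k(\delta^2)$ in general. The same holds for $J=1$.

Take $\delta=1$ in part 1. In part 2, take $\delta$ to be a sufficiently small multiple of $N^{-1/4}$. A phase then has relative entropy $O_k(N\delta^4)$ from the uniform law. By Pinsker's inequality, in both parts the two laws of a phase are within total variation $1/2$. Hence $E|x_t-J|\ge1/4$.

With probability $1/3$, independently of $J$ and the decision, $G_t(x,z)=\frac\delta2|x-J|-z$. Thus $E(z_t+[G_t(x_t,z_t)]_+)\ge\delta/24$. Summing over $t$ proves both parts.

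*Part 3.* Let $a=0$. Give the point $(1-j)/(k+1)$ the weight $2^{-k}\binom{k+1}j$, for $0\le j\le k+1$. Draw $u$ from the even indices and, independently, $u'$ from the odd indices. Then $u'\le0$, so $(J,0)$ is optimal.

A finite difference of order $k+1$ annihilates polynomials of degree at most $k$. Hence $u$ and $u'$ have the same first $k$ moments, and the observations are independent of $J$. So $E|x_t-J|=1/2$. With probability at least $4^{-k}$ we have $G_t(x,z)=|x-J|/(k+1)-z$. The conclusion follows as before. ∎

### 4.2. Convex Constraints

We will hide a codeword of about $\delta^{-2}$ bits while each round reveals $O(\delta^3)$ bits. The difficulty is that Assumption 3 ties the gradients of every round to the optimum. The next lemma supplies a mixture of rounds in which the samples do not reveal this dependence.

Let $K=k+1$. We use the following terms.

- A *letter* is a triple $(j,s,s')\in\{0,\dots,K\}\times\{\pm1\}^2$. Its *source* is $j$.
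- A *type* $\nu$ is a probability vector on letters. It is *positive* if all its entries are positive.
- Given $K$ drawn letters, put draws with the same nonzero source in one block, and put each draw with source 0 in a block of its own. Their *pattern* is this partition together with the $K$ sign pairs. The source labels are forgotten.

Let $\Phi(\nu)$ be the law of the pattern of $K$ independent draws from $\nu$. Define

$$m_j(\nu)=\sum_{s,s'}\nu(j,s,s'),\qquad \gamma_j(\nu)=\sum_{s,s'}s\,\nu(j,s,s')+64\cdot\mathbf 1\{j=0\}\,\nu\{s'=1\}.$$

Here $\nu\{s'=1\}$ is the total mass of $s'=1$ over all sources. Call a positive type *pinning* if $\gamma_j(\nu)<0$ for every $j$.

**Lemma 4.** *There are finitely many positive types $\nu_l$, probabilities $\rho_l>0$ summing to one, and numbers $a_l\in[-1,1]$, all depending only on $k$, with the following properties.*

*(a) The law $M:=\sum_l\rho_l\Phi(\nu_l)$ is invariant under negating all signs in any one block.*

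*(b) Under $M$, $E[s_h+2s_h'\mid\text{partition},s_1,\dots,s_K]=0$ for every draw $h$.*

*(c) $\sum_l\rho_la_l\Phi(\nu_l)=0$.*

*(d) The type $\nu_1$ is pinning. For every $l$ there is $\lambda_l>0$ such that $a_lm_j(\nu_l)+\lambda_l\gamma_j(\nu_l)<0$ for all $j$.*

**Proof.** *Step 1: the law $M$.* Choose a random type with no mass on source 0 as follows. Its marginal on $(j,s)$ is uniform on the corresponding simplex. Independently for each $(j,s)$, the conditional probability of $s'=s$ is drawn from the Beta$(1,3)$ law, which has mean $1/4$.

Let $M$ be the mean of $\Phi$ at this random type. The construction is invariant under negating both signs at any one source, which gives (a). Given all sources and first signs, $s_h'$ has mean $-s_h/2$, which gives (b). The random type has full support on the face $\mathcal T_0$ of types that avoid source 0.

*Step 2: $M$ is in the relative interior of $\mathcal K:=\operatorname{conv}\{\Phi(\nu):\nu\text{ a type}\}$.* Otherwise a supporting hyperplane gives a function $\psi$ on patterns such that $\langle\psi,M\rangle=0$, while $\nu\mapsto\langle\psi,\Phi(\nu)\rangle$ is nonnegative and not identically zero. By averaging, we may take $\psi$ invariant under permutations of the draws.

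By full support, the homogeneous polynomial $\langle\psi,\Phi(\nu)\rangle$ vanishes on $\mathcal T_0$. So the coefficient of every monomial in letters with nonzero sources is zero. Such a coefficient is a positive multiple of the value of $\psi$ at the pattern of those letters. Every pattern has at most $K$ blocks, so it arises from letters with nonzero sources. Thus $\psi=0$, a contradiction.

*Step 3: two representations of $M$.* The pinning types form a nonempty relatively open subset of the simplex. Indeed, every positive type close to the uniform law on the letters $(j,-1,-1)$ is pinning. Since $\Phi$ is polynomial, their images have the same affine hull as $\mathcal K$. Hence

$$M=\sum_{l\le r}\beta_l\Phi(\nu_l)$$

for some pinning types $\nu_1,\dots,\nu_r$ and real numbers $\beta_l$.

For small $\rho>0$, Step 2 shows that $(M-\rho\sum_{l\le r}\Phi(\nu_l))/(1-r\rho)$ lies in the relative interior of $\mathcal K$. Positive types are dense, so this point is a finite convex combination of their images. This gives $M=\sum_l\rho_l\Phi(\nu_l)$ with positive types and positive weights, where $\rho_l=\rho$ for $l\le r$.

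Set $\beta_l=0$ for $l>r$. Put $a_l=a(\beta_l/\rho_l-1)$, with $a>0$ small enough that every $|a_l|\le1$. Subtracting the two representations proves (c).

For $l\le r$ the type is pinning, so (d) holds for large $\lambda_l$. For $l>r$ we have $a_l<0$ and every $m_j(\nu_l)>0$, so (d) holds for small $\lambda_l$. ∎

**Theorem 4.** *For every $k\ge1$ there are positive constants $c_k,\kappa_k,\Lambda_k$ with the following property. For all $T$ and $\bar\Delta$, every algorithm has an instance of dimension $O_k(N^{2/5})$ that satisfies Assumptions 1–3 with $\kappa_k,\Lambda_k$, and on which*

$$\mathrm{Regret}(T)+\mathrm{Violation}^+(T)\ge c_k\,T^{4/5}(1+\bar\Delta)^{1/5}.$$

*The objectives are linear, and each round has a unique optimum.*

**Proof.** *Step 1: the geometry.* Let $d\ge144$ be chosen below, and put $\delta=d^{-1/2}$. Hoeffding's inequality and greedy selection give a code $\mathcal C\subset\{\pm1\}^d$ with $|\mathcal C|\ge e^{d/8}$ and $\langle y,y'\rangle\le d/2$ for distinct codewords.

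Decisions are pairs $(x,z)\in[-\delta,\delta]^d\times[0,1]$, so $\|x\|\le1$. For $y\in\mathcal C$ define the convex differentiable function

$$\varphi_y(x)=\big[8\delta\langle y,x\rangle-7\big]_+^2.$$

For distinct codewords, $\delta\|y+y'\|\le\sqrt3<7/4$. Hence the caps $\{x:\delta\langle y,x\rangle\ge7/8\}$ are disjoint within the cube. Also $\varphi_y(\delta y)=1$ and $\nabla\varphi_y(\delta y)=16\delta y$.

*Step 2: the distributions.* Each phase has a hidden uniform codeword $y\in\mathcal C$. In each round, independently draw an index $l$ with probability $\rho_l$ and uniform coordinates $I_1,\dots,I_K\in\{1,\dots,d\}$. These choices determine $P_t$ and $Q_t$ as follows.

Every sample begins by drawing a letter $(j,s,s')$ from $\nu_l$. Its coordinate $i$ is $I_j$ if $j\ge1$, and a fresh uniform coordinate if $j=0$. Put $S=sy_i$ and $S'=s'y_i$.

A constraint sample also draws, independently, a sign $\omega$ with mean $-\delta(s+2s')$ and a Bernoulli variable $Z$ with mean $\delta$. The sampled function is

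$$g(x,z)=\omega-2\delta+Sx_i+4Z\sum_{y'\in\mathcal C:\ y_i'=S'}\varphi_{y'}(x)-z.\tag{11}$$

The objective sample draws a sign $\theta$ with mean $a_ly_i$. The sampled function is

$$f(x,z)=\theta x_i+\Lambda'z,\qquad \Lambda':=1+\max_l\lambda_l.$$

Since the caps are disjoint, $|g|\le7$ and $\|\nabla g\|\le66$. The point $(0,1)$ satisfies $G_t\le\delta-1$.

*Step 3: the optimum.* Given the letter, the mean of (11) at $(\delta y,0)$ is

$$-\delta(s+2s')-2\delta+\delta s+2\delta(1+s')=0.$$

So $G_t(\delta y,0)=0$. Define the nonnegative functions

$$D_0(x)=\delta\big(1-\delta\langle y,x\rangle\big),\qquad D_j(x)=\delta-y_{I_j}x_{I_j}\quad(1\le j\le K).$$

The $x$-gradient of $G_t$ at $(\delta y,0)$ is $\gamma_0(\nu_l)y/d+\sum_{j\ge1}\gamma_j(\nu_l)y_{I_j}e_{I_j}$. Here the bumps contribute $64\,\nu_l\{s'=1\}\,y/d$. By convexity,

$$G_t(x,z)\ge-\sum_{j=0}^K\gamma_j(\nu_l)D_j(x)-z.\tag{12}$$

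Direct calculation gives

$$F_t(x,z)-F_t(\delta y,0)=-a_l\sum_{j=0}^Km_j(\nu_l)D_j(x)+\Lambda'z.\tag{13}$$

Add $\lambda_l$ times (12) to (13). By Lemma 4(d), the right side is positive except at $(\delta y,0)$. This point is therefore the unique optimum, and Assumption 3 holds with the finitely many multipliers $\lambda_l$.

*Step 4: the information in one round.* Number the constraint draws $1,\dots,k$ and the objective draw $K$. By Lemma 4(c), the sign $\theta y_{i_K}$ is fair and independent of the pattern, which has law $M$. Given the pattern and this sign, the blocks receive independent uniform coordinates. Different blocks may receive the same coordinate.

Passing from $(s,s')$ to $(S,S')$ multiplies each block by a sign determined by its coordinate. By Lemma 4(a), this leaves the conditional law of the signs unchanged. Put

$$O=(\text{partition},\,i_1,\dots,i_K,\,S_1,\dots,S_K,\,\theta).$$

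The joint law of $O$ and $(S_1',\dots,S_K')$ thus does not depend on $y$. By Lemma 4(b),

$$E[S_h+2S_h'\mid O]=0.\tag{14}$$

Give the learner $O$, all the $Z_h$ and all the $\omega_h$. If some $Z_h=1$, give it all the $S_h'$ as well. These data determine the sampled functions. Let $\mathbb P_y$ be their law. Let $\mathbb P_0$ be the law obtained when the $\omega_h$ are independent fair signs. It does not depend on $y$.

If some $Z_h=1$, the likelihood ratio $d\mathbb P_y/d\mathbb P_0$ is

$$\prod_{h=1}^k\big(1-\delta\,y_{i_h}(S_h+2S_h')\,\omega_h\big)=1+O_k(\delta).$$

This event has probability at most $k\delta$. On its complement, the ratio is the same product averaged over the $S_h'$ given $O$. The linear terms vanish by (14), so the ratio is $1+O_k(\delta^2)$. Consequently,

$$\mathrm{KL}(\mathbb P_y\|\mathbb P_0)\le\chi^2(\mathbb P_y\|\mathbb P_0)\le C_k\delta^3.$$

*Step 5: the cost.* The mutual information between $y$ and the observations of its phase is at most $3NC_kd^{-3/2}$. Choose $d=\lceil C_k'N^{2/5}\rceil$, with $C_k'\ge144$ large enough that

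$$3NC_kd^{-3/2}+\log2\le d/16.$$

By Fano's inequality, any estimator identifies $y$ with probability at most $(d/16)/\log|\mathcal C|\le1/2$. A decision in the cap of $y$ identifies $y$. Hence $E\,D_0(x_t)\ge\delta/16$ in every round.

The current $l,I_1,\dots,I_K$ are independent of $y$ and the decision. Averaging over $I_j$ turns $D_j$ into $D_0$, and Lemma 4(c) gives $\sum_l\rho_la_l=0$. By (13), the expected regret of the round is $\Lambda'Ez_t\ge Ez_t$. Since $\nu_1$ is pinning, (12) gives

$$E\big(z_t+[G_t(x_t,z_t)]_+\big)\ge\rho_1|\gamma_0(\nu_1)|\,E\,D_0(x_t)\ge\rho_1|\gamma_0(\nu_1)|\,\delta/16.$$

Summing over $t$ and using $\delta=\Theta_k(N^{-1/5})$ proves the theorem. ∎

## 5. Conclusions

When the constraint of (1) is binding with uniformly positive, bounded multipliers, a second constraint sample reduces the optimal error from linear order to $T^{4/5}(1+\bar\Delta)^{1/5}$. No fixed number of further constraint samples improves this order. Affine constraints have the smaller order $T^{3/4}(1+\bar\Delta)^{1/4}$, attained with one projection per round.

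Three questions remain open:

- Can a polynomial-time method attain the convex rate?
- Can additional objective samples improve it? Theorem 4 allows one per round, as in [3].
- Is the logarithmic factor in Theorem 2 needed for square-root regret?
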